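\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\rg}[1]{\langle #1\rangle}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\title{Aircraft routing: a cubic threshold for the pebbling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meunier, Parmentier, and Tellache solve the ``quiet night'' version of the aircraft routing problem, with $n$ airplanes to be maintained at least once every $\gamma$ days, by a pebbling algorithm that takes time $\gamma^n$ up to a polynomial factor. We study how far this can be improved, and find a threshold at $\gamma=n^3$.

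First, under the Strong Exponential Time Hypothesis, we rule out time $\min(\gamma,n^3)^{(1-\varepsilon)n}$ for every $\varepsilon>0$. This holds when $\gamma$ is a fixed positive power of $n$, and when $\gamma$ is a constant that is large enough in terms of $\varepsilon$.

Second, we solve the problem in time $n^{(3+o(1))n}$, up to a polynomial factor, whatever the value of $\gamma$. The exponent $3$ also has an unconditional meaning: the largest possible number of non-dominated vectors of maintenance counters is $n^{(3+o(1))n}$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aircraft routing}

An instance of the finite-horizon aircraft routing problem consists of airports, some of which are bases, a timetable of flight legs, the initial positions of $n$ airplanes, and an integer $\gamma$. Each leg has to be assigned to one airplane, and each airplane has to be maintained at least once every $\gamma$ days. We consider the \emph{quiet night version} of Meunier, Parmentier, and Tellache~\cite[Section~3.3]{MPT}, in which an airplane is maintained exactly when it spends the night at a base. Each airplane thus carries a \emph{counter}. It starts at $1$, returns to $1$ after a night at a base, increases by one after any other night, and may never exceed $\gamma$. The size $|I|$ of an instance accounts for its airports, legs, airplanes, and days.

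Adapting the pebbling game of Fortune, Hopcroft, and Wyllie~\cite{FHW}, the authors of~\cite{MPT} solve this version in time $\gamma^n|I|^{O(1)}$, and conclude that it is polynomial for every fixed fleet size~\cite[Lemma~3.7 and Theorem~3.8]{MPT}. Their algorithm keeps track of all $\gamma$ possible values of every counter. We ask how much of this information is needed.

Results on neighboring problems point in both directions. Slivkins~\cite{Slivkins} proved that finding $n$ arc-disjoint paths with prescribed ends in an acyclic digraph is W[1]-hard with respect to $n$, but takes time $n!$, up to a polynomial factor, on Eulerian instances. Aircraft routing is Eulerian in nature, since all legs must be flown. However, its states are not just permutations of the airplanes. D\"oring, Mohrin, and Skretas~\cite{DMS} proved that covering a timetable by $n$ trains of bounded lifespan, when additional moves are allowed, is W[1]-hard with respect to $n$. For the quiet night version itself, we know of no earlier lower bound in terms of both $n$ and $\gamma$, and of no algorithm whose exponential factor is independent of $\gamma$.

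\subsection{Complexity}

The Strong Exponential Time Hypothesis (SETH), which goes back to Impagliazzo and Paturi~\cite{IP}, states that there is no $\eta>0$ such that, for every $\ell$, the problem $\ell$-SAT on $N$ variables can be solved in time $O(2^{(1-\eta)N})$.

\begin{theorem}\label{thm:lower}
Assume SETH and let $0<\varepsilon<1$. The quiet night version cannot be solved in time
\[
\min(\gamma,n^3)^{(1-\varepsilon)n}\,|I|^{O(1)}\,,
\]
even with a single base and under either of the following restrictions:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\gamma=\lceil n^c\rceil$, where $c$ is any fixed positive rational number;
\item $\gamma$ is any fixed integer larger than a constant $\gamma_0(\varepsilon)$.
\end{enumerate}
\end{theorem}

Under SETH, the exponent of the pebbling algorithm is therefore optimal for $\gamma=\lceil n^c\rceil$ with $c\leq3$. For $c>3$, it is not.

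\begin{theorem}\label{thm:upper}
The quiet night version, with $\gamma$ part of the input, can be solved in time $n^{(3+o(1))n}\,|I|^{O(1)}$.
\end{theorem}

In particular, the problem is fixed-parameter tractable with respect to the fleet size alone, and under SETH the constant $3$ is best possible. Lower bounds of the form $2^{\Omega(n\log n)}$, with an unspecified constant, are known for a number of other parameterized problems~\cite{LMSsuper}. Our results are asymptotic, and the best base of the exponential for the values $\gamma=3$ and $\gamma=4$ met in practice remains open.

\subsection{Counter vectors}

The timetable determines the $n$ places (at an airport or on a leg) where the airplanes spend a given night. Number these places. A routing up to that night which respects the maintenance constraint yields a \emph{counter vector} in $\{1,\ldots,\gamma\}^n$. This vector determines how the routing can be continued, and smaller counters are always better. Hence only the componentwise minimal counter vectors matter. Let $F(n)$ be the supremum of their number over all instances with $n$ airplanes, all $\gamma$, and all nights. Since $\gamma$ is unrestricted, even the finiteness of $F(n)$ requires a proof.

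\begin{theorem}\label{thm:count}
We have $F(n)=n^{(3+o(1))n}$.
\end{theorem}

Our examples explain the exponent. The airplanes are maintained in turn, each within its own time slot. One factor $n$ per airplane comes from its position in the network. Two more come from the date of its maintenance, which can be made to matter among nearly $n^2$ days of the slot.

The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Logarithms are in base $2$, and $\rg{r}$ stands for $\{0,\ldots,r-1\}$.

\section{Lower bounds}\label{sec:lower}

Three ingredients of this section are borrowed. We balance a digraph with additional sources and sinks as in~\cite[Proposition~3.2]{MPT}. We group Boolean variables, and repeat all tests until monotone values stabilize, as Lokshtanov, Marx, and Saurabh do~\cite{LMStw}. Finally, our switches are wired as in the classical butterfly network.

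\subsection{An intermediate graph problem}

A \emph{dated graph} is an acyclic digraph in which every vertex $v$ has an integer \emph{day} $\tau(v)$, nondecreasing along the arcs. Every vertex is a \emph{source} (with a single incident arc, which leaves it), a \emph{sink} (with a single incident arc, which enters it), or an \emph{inner vertex} with equal in- and outdegrees. No arc joins a source to a sink.

The \emph{span} of a path is the difference between the days of its ends. A \emph{trip} is a path from a source to a sink, and a \emph{$\Gamma$-partition} is a partition of the arcs into trips of span at most $\Gamma$. In any partition into trips, the number of trips in progress on day $t$ is the number of sources with day at most $t$ minus the number of sinks with day less than $t$. The maximum of this number over $t$ is the \emph{width}.

\begin{lemma}\label{lem:translate}
Given a dated graph of width at most $n$ and integers $\gamma>\Gamma\geq1$, one can build a quiet night instance with one base, $n$ airplanes, and limit $\gamma$, which is feasible if and only if the graph has a $\Gamma$-partition. The time needed is polynomial in $n$, $\gamma$, the size of the graph, and the length of its range of days.
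\end{lemma}

\begin{proof}
Replace each day $t$ by $\lfloor t(\gamma-1)/\Gamma\rfloor$. This map is strictly increasing and turns a difference of $\Gamma$ into a difference of $\gamma-1$. It does not increase the width. We may thus assume $\Gamma=\gamma-1$.

Merge all sources and sinks into one base, where the airplanes start. Make each inner vertex an airport that is not a base, and each arc a daytime leg. An arc entering a sink is flown on the day of this sink, and any other arc on the day of its tail. The legs of a day are flown one after the other: first those leaving the base, then those between inner vertices in a topological order of their tails, and finally those entering the base.

At an inner vertex, all arrivals precede all departures. The journeys from the base to the base in a routing therefore form a partition into trips. Conversely, $n$ airplanes can fly any such partition, by the bound on the width. A trip of span $s$ involves exactly $s$ nights away from the base, and is preceded and followed by a night at the base. It is thus allowed exactly when $s\leq\gamma-1$.
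\end{proof}

The construction depends on integers $k\geq3$, $d\geq1$, $q\geq2$, $L\geq24d$, and $p\geq1$. We set
\[
m\coloneqq k^d,\qquad n_0\coloneqq Lm,\qquad \lambda\coloneqq2q^2,\qquad \Gamma\coloneqq n_0\lambda+q,\qquad \Delta\coloneqq3dm\lambda\,.
\]
Note that $\Gamma\geq8\Delta+2$. We consider variables, called \emph{registers}, of two kinds: $pn_0$ of them have $q^2$ possible values, and $p\frac mk\sum_{t=1}^d(L-2t)$ of them have $k!$ possible values. A \emph{nogood} is an assignment of values to a nonempty set of registers. An assignment to all registers \emph{avoids} a nogood if it does not extend it.

\begin{proposition}\label{prop:main}
Given a list of nogoods, one can build a dated graph of width at most $p\bigl(n_0+O(q+d^2km)\bigr)$ that has a $\Gamma$-partition if and only if some assignment avoids all the nogoods. The time needed and the length of the range of days are polynomial in $p$, $n_0$, $q$, and the number of nogoods.
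\end{proposition}

The next three subsections prove this proposition. We first describe modules that copy a value from airplanes about to be maintained to airplanes just maintained. We then assemble them into a memory, and finally attach devices that test its content.

\subsection{Two modules}

A \emph{rail of size $r$} is a directed path $R$ on $2r$ vertices. Its first, third, fifth, \ldots\ arcs are its \emph{gates}. Along the path, they are numbered $0,\ldots,r-1$ if the rail is \emph{ascending}, and $r-1,\ldots,0$ if it is \emph{descending}. We write $R^-(j)$ and $R^+(j)$ for the tail and the head of gate $j$, and $\first(R)$ and $\last(R)$ for the ends of $R$.

For an integer $\sigma$, \emph{slot} $\sigma$ is the set of days $\sigma\lambda+\rg{\lambda}$. The \emph{slot module} $\sigma$ has two vertices $e,f$ and the following rails of size $q$: descending rails $S,R_0,\ldots,R_{q-1}$ and ascending rails $T,U$. For every $i\in\rg q$, it has the six arcs
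\[
\begin{array}{lll}
e\to S^-(i), & S^+(i)\to T^+(i), & T^-(i)\to U^+(i),\\[0.5ex]
S^-(i)\to\first(R_i),\quad & \last(R_i)\to U^-(i),\quad & U^+(i)\to f.
\end{array}
\]
The day of $e,S,T$ is $\sigma\lambda$, that of $R_i$ is $\sigma\lambda+2qi+q$, and that of $U,f$ is $(\sigma+1)\lambda$. The \emph{values} of the module are the $q^2$ integers $x=2qi+j$ with $i,j\in\rg q$. For each such $x$, each of the two vertices $R_i^-(j)$ and $R_i^+(j)$ has an arc from its own source, dated $\sigma\lambda+x$, and an arc to its own sink, dated $\sigma\lambda+x+q$. These sources and sinks are called \emph{regular} and have value $x$. They all lie in slot $\sigma$. We let $Z(x)$ be the set of gates of $R_i$ other than gate $j$.

A \emph{traversal} of a slot module consists of four arc-disjoint paths in it:
\begin{itemize}
\item an \emph{arrival}, from $\first(S)$ to a regular sink, whose value is the \emph{incoming value};
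\item a \emph{young helper}, from $e$ to $\last(T)$;
\item an \emph{old helper}, from $\first(T)$ to $\last(U)$;
\item a \emph{departure}, from a regular source, whose value is the \emph{outgoing value}, to $f$.
\end{itemize}

The second kind of module is the \emph{switch}. It has ascending rails $Q_0,\ldots,Q_{k-1}$ of size $k$, vertices $a_j,a'_j$ for $j\in\rg k$, and arcs $a_j\to Q_v^+(j)$ and $Q_v^-(j)\to a'_j$ for all $j,v\in\rg k$. All its vertices have the same day. Its values are the permutations $\pi$ of $\rg k$, and $Z(\pi)$ consists of gate $j$ of $Q_v$ for all $v$ and all $j\neq\pi(v)$. A \emph{traversal} with incoming value $\pi$ and outgoing value $\pi'$ consists of $2k$ arc-disjoint paths: for each $v$, an \emph{old path} from $\first(Q_v)$ to $a'_{\pi(v)}$ and a \emph{young path} from $a_{\pi'(v)}$ to $\last(Q_v)$.

\begin{lemma}\label{lem:module}
The modules have the following properties.
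\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{m1} In a traversal of a slot module, the outgoing value is at most the incoming value. In a traversal of a switch, the two values are equal.
\item\label{m2} A traversal whose two values equal $\xi$ uses all gates in $Z(\xi)$.
\item\label{m3} For every value $\xi$, there is a \emph{standard} traversal whose two values equal $\xi$, and which misses a gate in $Z(\xi')$ for every $\xi'\neq\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a traversal of a slot module, with incoming value $2qi+j$ and outgoing value $2qi'+j'$. The arrival follows $S$ up to $S^-(i)$, and so uses all gates of $S$ numbered above $i$. The young helper uses some gate $i_1$ of $S$ and then follows $T$ from $T^+(i_1)$ to the end. Hence $i_1\leq i$. The old helper follows $T$ up to some $T^-(i_2)$, and then $U$ from $U^+(i_2)$ to the end. We have $i_2\leq i_1$, since otherwise both helpers use the arc of $T$ following gate $i_1$. The departure uses gate $i'$ of $U$, so $i'\leq i_2\leq i$.

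If $i'=i$, then $j'\leq j$, since otherwise both the arrival and the departure use the arc of $R_i$ following gate $j'$. If moreover $j'=j$, the arrival uses the gates of $R_i$ above $j$ and the departure uses those below $j$. This proves~\ref{m1} and~\ref{m2}.

For~\ref{m3}, let the arrival leave $R_i$ at $R_i^-(j)$ and the departure enter it at $R_i^+(j)$. Take $i_1=i_2=i$, with gate $i$ as the only arc of $S$ on the young helper and as the only arc of $U$ on the departure. These paths are arc-disjoint. They miss gate $j$ of $R_i$ and all gates of the rails $R_h$ with $h\neq i$.

In a switch, the old and young paths of index $v$ use an initial and a final segment of $Q_v$. Disjointness gives $\pi(v)\leq\pi'(v)$ for all $v$, and so $\pi=\pi'$. Conversely, when $\pi=\pi'$ the paths are arc-disjoint, and the gates they use are exactly those in $Z(\pi)$. All three statements follow.
\end{proof}

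\subsection{The memory}

For an integer $\beta$, \emph{batch} $\beta$ is the set $\beta m+\rg m$. The \emph{digits} of an integer are the $d$ digits in base $k$ of its remainder modulo $m$, digit $t$ having weight $k^{t-1}$. Switches are indexed by triples $(\mu,t,w)$, where $\mu$ is an integer, $1\leq t\leq d$, and $w\in\rg m$ has digit $t$ equal to zero. The day of such a switch is $(\mu m+1)\lambda$.

Let $B$ be a large integer, to be chosen later. Modules are linked by arcs called \emph{connectors}. For $0\leq\sigma<Bm$, there is a connector $c_\sigma$ and there are \emph{young} connectors $y^0_\sigma,\ldots,y^d_\sigma$. For $n_0\leq\sigma<Bm+n_0$, there is a connector $b_\sigma$ and there are \emph{old} connectors $o^0_\sigma,\ldots,o^d_\sigma$. Those that exist are attached as follows.
\begin{itemize}
\item The arc $c_\sigma$ goes from $f$ in slot module $\sigma$ to $e$ in slot module $\sigma+2$. The arc $y^0_\sigma$ starts at $\last(T)$ in slot module $\sigma+2$.
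\item The arc $o^0_\sigma$ ends at $\first(T)$ in slot module $\sigma-1$. The arc $b_\sigma$ goes from $\last(U)$ in slot module $\sigma-1$ to $\first(S)$ in slot module $\sigma$.
\item Consider a switch $(\mu,t,w)$ and $j\in\rg k$. For $\sigma=(\mu-t)m+w+jk^{t-1}$, the arc $y^{t-1}_\sigma$ ends at $a_j$ and the arc $y^t_\sigma$ starts at $\last(Q_j)$. For $\sigma=(\mu+t)m+w+jk^{t-1}$, the arc $o^t_\sigma$ ends at $\first(Q_j)$ and the arc $o^{t-1}_\sigma$ starts at $a'_j$.
\item The names $y^d_\sigma$ and $o^d_{\sigma+n_0}$ denote the same arc, which we call \emph{long}.
\end{itemize}
We keep the modules incident to a connector. No connector goes backward in time, those leaving a switch have positive span, and those between slot modules increase the index. The graph is thus acyclic. Every long arc has span $(L-2d)m\lambda$.

We finally balance the vertices of the modules, other than the regular sources and sinks, by arcs from new sources or to new sinks, called \emph{fillers}. In slot module $\sigma$, filler sources are dated $(\sigma-3)\lambda$ and filler sinks $(\sigma+2)\lambda$. In switch $(\mu,t,w)$, they are dated $(\mu-d-1)m\lambda$ and $(\mu+d+1)m\lambda$. The vertices of the rails $R_i$ are already balanced, so a slot module receives only $O(q)$ fillers. A switch receives $O(k^2)$ of them. The resulting dated graph is the \emph{memory}.

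A trip of span at most $\Gamma$ that contains a long arc is a \emph{main trip}. Its other arcs have total span at most
\begin{equation}\label{eq:slack}
\Gamma-(L-2d)m\lambda=2dm\lambda+q<\Delta\,.
\end{equation}
In particular, it contains only one long arc. The modules would allow main trips to exchange roles or to use fillers. The next lemma shows that the dates prevent this.

\begin{lemma}\label{lem:confine}
Consider arc-disjoint main trips of the memory that cover all long arcs. They can be indexed as $P_\sigma$, for $0\leq\sigma<Bm$, in such a way that $P_\sigma$ goes from a regular source in slot $\sigma$ to a regular sink in slot $\sigma+n_0$, and its connectors are, in order,
\[
c_\sigma,\quad y^0_{\sigma_0},\ y^1_{\sigma_1},\ \ldots,\ y^d_{\sigma_d}=o^d_{\sigma_d+n_0},\ \ldots,\ o^1_{\sigma_1+n_0},\ o^0_{\sigma_0+n_0},\quad b_{\sigma+n_0}\,,
\]
where $\sigma_0=\sigma$ and $\sigma_1,\ldots,\sigma_d$ lie in the batch of $\sigma$.
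\end{lemma}

\begin{proof}
The \emph{first part} of a main trip runs from its source to its long arc, and the \emph{second part} from its long arc to its sink. Both include the long arc. We use a label $\psi$ on first parts and a label $\varphi$ on second parts. A source or a sink is labeled by the index of its slot. For $\sigma$ in batch $\beta$ and $t\geq1$, connectors are labeled as follows, a long arc being read as $y^d$ for $\psi$ and as $o^d$ for $\varphi$.
\[
\begin{array}{c|cccccc}
 & c_\sigma & y^0_\sigma & y^t_\sigma & o^t_\sigma & o^0_\sigma & b_\sigma\\ \hline
\psi & \sigma & \sigma & (\beta+1)m-1 & (\beta-2t-1)m-1 & (\beta-1)m-1 & \text{none}\\
\varphi & \sigma+2 & (\beta+2)m & (\beta+2t+2)m & \beta m & \sigma & \sigma
\end{array}
\]
We list the ways in which a part can enter and leave a module, with labels in parentheses. We use $m\geq3$, and we only consider first parts that contain no connector $b_s$.
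\begin{enumerate}[label=(\alph*)]
\item\label{la} A first part enters slot module $\sigma$ from a regular source ($\sigma$), by $c_{\sigma-2}$ ($\sigma-2$), by $o^0_{\sigma+1}$ (at most $\sigma-3$), or from a filler ($\sigma-3$). It leaves by $c_\sigma$ ($\sigma$) or by $y^0_{\sigma-2}$ ($\sigma-2$). The latter cannot be reached from a regular source of the module.
\item\label{lb} A first part enters switch $(\mu,t,w)$ by a young connector, whose label lies in batch $\mu-t$, or in another way, with a label less than $(\mu-t)m$. It leaves with label $(\mu-t+1)m-1$.
\item\label{lc} A second part enters slot module $\sigma$ by $b_\sigma$ or $c_{\sigma-2}$ ($\sigma$), or by $o^0_{\sigma+1}$ ($\sigma+1$). It leaves to a regular sink ($\sigma$), by $b_{\sigma+1}$ ($\sigma+1$), or in another way (at least $\sigma+2$). The regular sinks of the module cannot be reached from $o^0_{\sigma+1}$.
\item\label{ld} A second part enters switch $(\mu,t,w)$ with label $(\mu+t)m$. It leaves by an old connector, whose label lies in batch $\mu+t$, or in another way, with a label at least $(\mu+t+1)m$.
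\end{enumerate}
Labels are therefore nondecreasing along these parts. Moreover, every source is dated at most $\lambda-q-1$ days after the beginning of its slot. A main trip starting in slot $s$ thus ends in a slot $s'\leq s+n_0$.

We now prove the statement batch by batch, by induction on $\beta$. Consider the $m$ trips containing the arcs $y^d_\sigma$ with $\sigma$ in batch $\beta$. These arcs start on day $((\beta+d)m+1)\lambda$. A connector $b_s$ dated no later than this has $0\leq s-n_0<\beta m$, so by induction it belongs to a trip of an earlier batch. Hence our $m$ first parts contain no connector $b_s$.

Take one of the $m$ trips, starting in slot $s$ and ending in slot $s'$. The labels of its long arc give $s<(\beta+1)m$ and $s'\geq(\beta+L)m$. Since $s'\leq s+n_0$, the index $s$ is in batch $\beta$ and $s'$ is in batch $\beta+L$. By~\ref{lb}, going backward from the long arc, the trip uses young connectors down to some $y^0_\sigma$ with $\sigma$ in batch $\beta$. By~\ref{ld}, going forward, it uses old connectors down to some $o^0_{\sigma'}$ with $\sigma'$ in batch $\beta+L$. The labels of these two connectors give
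\[
\sigma'\leq s'\leq s+n_0\leq\sigma+n_0\,.
\]
Over the $m$ trips, $\sigma$ takes each value in batch $\beta$ once, and $\sigma'$ takes each value in batch $\beta+L$ once. Summing shows that equality holds throughout. The labels are thus constant up to $y^0_\sigma$ and from $o^0_{\sigma+n_0}$ on. By~\ref{la} and~\ref{lc}, the trip begins with a regular source and $c_\sigma$, and ends with $b_{\sigma+n_0}$ and a regular sink.

Finally, a switch $(\mu,t,w)$ changes only digit $t$ of the subscript. The subscripts of the young and old connectors of the trip with superscript $t$ therefore both have digits $1,\ldots,t$ of $\sigma_d$ and digits $t+1,\ldots,d$ of $\sigma$. They differ by $n_0$.
\end{proof}

Call a module \emph{complete} if all its connectors exist. This is the case for slot module $\sigma$ when $n_0\leq\sigma<Bm$, and for switch $(\mu,t,w)$ when $L\leq\mu<B$. The trips of Lemma~\ref{lem:confine} induce a traversal of each complete module. In slot module $\sigma$, for instance, the arrival, the young helper, the old helper, and the departure belong to $P_{\sigma-n_0}$, $P_{\sigma-2}$, $P_{\sigma+1-n_0}$, and $P_\sigma$.

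A \emph{slot register} is the set of slot modules whose index has a given residue modulo $n_0$. A \emph{switch register} is the set of switches $(\mu,t,w)$ with given $t$, given $w$, and a given residue of $\mu$ modulo $L-2t$. Consecutive modules of a register are at most $\Gamma$ days apart. We take $p$ disjoint copies of the memory, whose registers are then those of Proposition~\ref{prop:main}.

\begin{lemma}\label{lem:monotone}
Consider main trips as in Lemma~\ref{lem:confine}. For a given register, list the incoming and then the outgoing value of each complete module, in chronological order. This sequence is nonincreasing for a slot register, and constant for a switch register.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:module}\ref{m1} compares the two values of a module. If $P_\sigma$ has a source of value $x$ and a sink of value $x'$, its span is $\Gamma+x'-x$, so $x'\leq x$. The sequence of connectors in Lemma~\ref{lem:confine} shows that the outgoing value of switch $(\beta+t,t,w)$ is the incoming value of switch $(\beta+L-t,t,w)$, which is the next module of its register.
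\end{proof}

Conversely, every assignment to the registers yields a $\Gamma$-partition of each copy of the memory, which we call \emph{standard}. In each module, take the standard traversal for the value of its register, and keep the paths whose connectors exist. Since the switches $(\beta+t,t,w)$ and $(\beta+L-t,t,w)$ have the same value, the second undoes the change of digit made by the first. Together with the connectors, these paths thus form trips as in Lemma~\ref{lem:confine}, each of span exactly $\Gamma$.

Partition the remaining arcs arbitrarily into trips, which we call \emph{local}. As all connectors are taken, a local trip stays in one module and its fillers. Its source and its sink are dated within $\Delta$ days of every vertex of that module, so its span is at most $2\Delta\leq\Gamma$.

\begin{lemma}\label{lem:width}
One copy of the memory has width at most $n_0+O(q+d^2km)$.
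\end{lemma}

\begin{proof}
We count the trips of a standard partition that are in progress on a given day. At most $n_0+1$ of them are main trips. The local trips of switches come from $O(d)$ values of $\mu$, each with $dm/k$ switches and $O(k^2)$ trips per switch. The local trips of slot modules that use a filler come from $O(1)$ modules, each with $O(q)$ such trips. Any other local trip joins a regular source and a regular sink of the same rail $R_i$ of some slot module $\sigma$. There are at most $2q$ of them for each pair $(\sigma,i)$, and they take place during the days $\sigma\lambda+2qi+\rg{2q}$. These sets of days are pairwise disjoint.
\end{proof}

\subsection{Testing the memory}

The \emph{checker} of a nogood is built as follows. For each register to which the nogood assigns a value $\xi$, and each gate in $Z(\xi)$, choose a complete module of this register and subdivide this gate in it. The new vertex is a \emph{probe}, and has the day of its rail. We choose the modules so that any two probes are at least $\Gamma$ days apart.

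Let $\tau_r\coloneqq\tau_0+r(\Gamma-4\Delta)$ for $0\leq r\leq h$, where $\tau_0$ and $h$ are such that all probes are dated in $[\tau_0,\tau_h)$. Add a directed path
\[
u'_0,\ u_1,\ u'_1,\ \ldots,\ u_{h-1},\ u'_{h-1},\ u_h
\]
on new vertices, with $u_r$ and $u'_r$ dated $\tau_r$. Insert each probe $z$ in this path between $u'_r$ and $u_{r+1}$, where $\tau_r\leq\tau(z)<\tau_{r+1}$. The resulting path is the \emph{line}. Each $u_r$ and each $u'_r$ gets an arc from a new source and an arc to a new sink, except that $u'_0$ has no sink and $u_h$ has no source. Their days are as follows.
\[
\begin{array}{c|cc}
 & \text{source} & \text{sink}\\ \hline
u_r & \tau_r-2\Delta+1 & \tau_r+2\Delta+1\\
u'_r & \tau_r-2\Delta & \tau_r+2\Delta
\end{array}
\]
The result is again a dated graph. A trip from the source of $u'_r$ to the sink of $u_{r+1}$ has span $\Gamma+1$, which is one day too many.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
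A \emph{round} consists of one checker for each nogood. We add $pn_0q^2$ successive rounds to the $p$ copies of the memory. The first checker begins after day $2\Gamma$, and every other one begins at least $\Gamma$ days after the previous one ends. We take $B$ large enough for all probed modules to be complete. Making each choice as early as possible gives the polynomial bounds. The checkers add $O(1)$ to the width, so Lemma~\ref{lem:width} gives the announced width.

Suppose that an assignment avoids all nogoods. Start from its standard partition, and consider a checker. By Lemma~\ref{lem:module}\ref{m3}, one of its probes $z$ lies on a local trip $P$. Say that $z$ is between $u'_s$ and $u_{s+1}$. Partition the arcs of the checker into the following trips:
\begin{itemize}
\item for $0\leq r<s$, from the source of $u'_r$ along the line to the sink of $u'_{r+1}$, with span $\Gamma$;
\item for $s<r<h$, from the source of $u_r$ along the line to the sink of $u_{r+1}$, with span $\Gamma$;
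\item a trip $P'$ from the source of $u'_s$ along the line to the sink of $u_{s+1}$;
\item trips with two arcs and span $4\Delta$, which cover the remaining arcs.
\end{itemize}
Exchange the parts of $P$ and $P'$ after $z$. Since $P$ starts and ends within $\Delta$ days of $z$, each of the two new trips has span at most $(\Gamma-4\Delta)+3\Delta+1\leq\Gamma$. Different checkers probe different modules, so these exchanges do not interfere. We obtain a $\Gamma$-partition.

Conversely, suppose that there is a $\Gamma$-partition. In a trip, a maximal subpath made of checker arcs starts at a source, ends at a sink, or joins two probes. Its span is thus at least $2\Delta-1$. By~\eqref{eq:slack}, the main trips use no checker arc, and Lemmas~\ref{lem:confine} and~\ref{lem:monotone} apply to each copy of the memory.

The value of each slot register decreases at most $q^2-1$ times. Hence there is a round in which, for each register, all incoming and outgoing values of the probed modules coincide. Give each register this common value, or any value if it is not probed. We say that this assignment is \emph{read} in the round.

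Assume that it extends a nogood, and consider the checker of this nogood in this round. By Lemma~\ref{lem:module}\ref{m2}, both halves of every probed gate belong to a main trip. A trip that reaches a probe along the line therefore continues along the line. We claim that the trip leaving $u'_r$ along the line has started on day $\tau_r-2\Delta$ or before. This is true for $r=0$. If it is true for some $r<h-1$, this trip cannot end at the sink of $u_{r+1}$, so it reaches $u'_{r+1}$. The only other trip through $u'_{r+1}$ starts on day $\tau_{r+1}-2\Delta$, which proves the claim for $r+1$. For $r=h-1$, the trip has to end at the sink of $u_h$, and its span exceeds $\Gamma$. This is a contradiction.
\end{proof}

\subsection{Hardness: proof of Theorem~\ref{thm:lower}}

Define the \emph{capacity} as the sum, over all registers, of the integer part of the logarithm of the number of values.

\begin{lemma}\label{lem:param}
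Fix a rational number $\delta\in(0,1/20)$. If $g\coloneqq\min(\gamma,n^3)$ is large enough in terms of $\delta$, then the parameters can be chosen so that $k$ depends only on $\delta$, $q\leq n$, $\Gamma<\gamma$, the width bound of Proposition~\ref{prop:main} is at most $n$, and the capacity is at least $(1-11\delta)\,n\log g$.
\end{lemma}

\begin{proof}
Fix $k\geq3$ with $\lfloor\log k!\rfloor\geq(1-\delta)k\log k$. Let $s\coloneqq\min(n,g)$, so that $s\leq g\leq s^3$. Let $d$ be the largest integer with $k^d\leq s^{1-2\delta}$, and set
\[
L\coloneqq\lfloor s^\delta\rfloor,\qquad q\coloneqq1+\bigl\lceil(g/s)^{1/2}s^{-2\delta}\bigr\rceil,\qquad p\coloneqq\lfloor(1-\delta)n/n_0\rfloor\,.
\]
All estimates below are for large $s$. We have $L\geq24d$ and $s^{1-\delta}/(2k)\leq n_0\leq s^{1-\delta}$, and thus $(1-2\delta)n\leq pn_0\leq(1-\delta)n$. Since $g\leq s^3$, we have $q\leq s^{1-2\delta}+2$. Therefore $q+d^2km=o(n_0)$, and the width bound is at most $n$. Since $q\leq3(g/s)^{1/2}$, we have $\Gamma\leq3q^2n_0\leq27gs^{-\delta}<\gamma$. Finally, the contribution of one copy of the memory to the capacity is at least
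\begin{align*}
n_0(2\log q-1)+(L-2d)\frac{dm}{k}(1-\delta)k\log k
&\geq n_0\bigl(2\log q-1+(1-2\delta)\log m\bigr)\\
&\geq n_0(\log g-8\delta\log s-1-\log k)\\
&\geq(1-9\delta)\,n_0\log g\,.
\end{align*}
Multiplying by $p$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a positive rational $\delta\leq\varepsilon/22$, and let $\gamma_0(\varepsilon)$ be the threshold on $g$ in Lemma~\ref{lem:param}. Under either restriction, $g=\min(\gamma,n^3)$ is a function of $n$ that exceeds this threshold for large $n$.

Take an $\ell$-SAT formula on $N$ variables, with $N$ large. Let $n$ be the least integer with $(1-11\delta)n\log g\geq N$. Then $n=O(N)$, the limit $\gamma$ is polynomially bounded in $N$, and $(1-11\delta)n\log g=(1+o(1))N$. Choose the parameters as in Lemma~\ref{lem:param}.

Since the capacity is at least $N$, we can distribute the variables among the registers, and map the values of each register onto the truth assignments of its variables. A clause involves at most $\ell$ registers. Each assignment to these registers that falsifies the clause becomes a nogood. There are at most $\max(q^2,k!)^\ell$ nogoods per clause, and they can all be avoided if and only if the formula is satisfiable.

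For fixed $\ell$, Proposition~\ref{prop:main} and Lemma~\ref{lem:translate} give in polynomial time an equivalent quiet night instance with one base, $n$ airplanes, and the prescribed $\gamma$. An algorithm as in the statement would decide it in time
\[
g^{(1-\varepsilon)n}N^{O(1)}\leq2^{(1-\varepsilon/2+o(1))N}\,.
\]
As $\varepsilon$ does not depend on $\ell$, this contradicts SETH.
\end{proof}

\subsection{Instances with many minimal counter vectors}

\begin{proof}[Proof of Theorem~\ref{thm:count}, lower bound]
Fix $\delta$ and apply Lemma~\ref{lem:param} with $\gamma=n^3$ and $n$ large. There are at least $n^{3(1-11\delta)n}$ assignments to the registers. The sum of the values of the slot registers lies in $\rg{2n^3}$. Hence there is a set $\mathcal A$ of at least $n^{3(1-11\delta)n}/(2n^3)$ assignments with the same sum.

For $\xi\in\mathcal A$, add two series of $pn_0q^2$ rounds to the copies of the memory, separated by a gap of $2\Gamma$ days. The nogoods of the first series are the assignments outside $\mathcal A$. Those of the second are the assignments other than $\xi$. We use the same $B$ and the same first series for all $\xi$. Lemma~\ref{lem:translate} then gives instances $I_\xi$ with $n$ airplanes, whose timetables can be taken identical up to a night $\nu$ in the middle of the gap. As in the proof of Proposition~\ref{prop:main}, the assignment $\xi$ shows that $I_\xi$ is feasible.

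In any solution of $I_\xi$, some assignment $\xi'\in\mathcal A$ is read in the first series, and $\xi$ is read in the second. By Lemma~\ref{lem:monotone}, they agree on the switch registers, and $\xi\leq\xi'$ on the slot registers. Their sums being equal, we get $\xi=\xi'$. But what is read in the first series depends only on the routing before night $\nu$. A routing up to night $\nu$ thus extends to a solution of at most one $I_\xi$.

On the other hand, for each $\xi$ there is a minimal counter vector at night $\nu$ such that every routing up to that night with this vector extends to a solution of $I_\xi$. Indeed, any minimal vector below the vector of a solution will do. These vectors are pairwise distinct, so $F(n)\geq|\mathcal A|$. Since $\delta$ is arbitrarily small, the bound follows.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Swaps and resets}

No notation from Section~\ref{sec:lower} is kept, and we assume $n\geq2$. By~\cite[Lemma~3.3]{MPT}, the quiet night version reduces in polynomial time to the following \emph{constrained path partition problem}. We are given an acyclic digraph with $n$ sources of outdegree one on day $0$ and $n$ sinks of indegree one on the last day $h$. Every other vertex has a day, and equal in- and outdegrees. Each arc stays within a day, or belongs to a night $\nu$ and goes from day $\nu-1$ to day $\nu$. Some night arcs are maintenance arcs. The task is to partition the arcs into $n$ source--sink paths, none of which has $\gamma$ consecutive nights without maintenance.

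Fix any partition into $n$ source--sink paths, ignoring maintenance, and call these paths \emph{tracks}. At a vertex lying on $r$ tracks, the airplanes on these tracks can be permuted arbitrarily. As in bubble sort, this amounts to a sequence of $\binom r2$ \emph{swaps}, each offering the option to exchange the airplanes on two given tracks. A maintenance arc of night $\nu$ is a \emph{reset} of its track, with \emph{date} $\nu$. List all these operations chronologically, using a topological order within each day. For every track, add a reset dated $0$ at the beginning and a reset dated $h+1$ at the end. We identify the operations with their positions $1,\ldots,K$ in the list, where $K$ is polynomial in $|I|$.

A \emph{play} on an interval of operations decides which of its swaps are performed. The instance is feasible if and only if there is a play on $[1,K]$ in which the dates of consecutive resets of each airplane differ by at most $\gamma$.

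Fix $p\in[n,K]$, and let $\nu$ be the date of the last reset in $[1,p]$. A reset in $[1,p]$ is \emph{recent} if its date is at least $\nu-\gamma$. Any two recent resets are at most $\gamma$ days apart. A play on $[1,p]$ is \emph{valid} if consecutive resets of each airplane are at most $\gamma$ days apart and each airplane has a recent reset. Its \emph{state} is the vector giving, for each track, the position of the last reset of the airplane that ends on this track. A state is \emph{maximal} if it is componentwise maximal among the states of valid plays on $[1,p]$.

\subsection{Counting maximal states}

\begin{proposition}\label{prop:states}
For each $p$, there are at most $2(2n^3)^n$ maximal states.
\end{proposition}

For an interval $J$ of operations, let $\rho(J)$ be the largest number of distinct airplanes that a play on $J$ can reset, regardless of any maintenance constraint. This number does not decrease when $J$ grows, and it is at most $n$.

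Fix a maximal state. Among the valid plays with this state, choose a play $\Pi$ that minimizes the sum, over the airplanes, of the position of the first recent reset. A \emph{breakpoint} is the first or the last recent reset of some airplane in $\Pi$. There are at most $2n$ breakpoints. The next lemma says that, between two breakpoints, $\rho$ can be attained without disturbing the airplanes that have had their last reset.

\begin{lemma}\label{lem:exchange}
Let $J\subseteq[1,p]$ be an interval that contains no breakpoint and comes after some breakpoint. There is a play on $J$ that resets $\rho(J)$ distinct airplanes, and in which every airplane whose last reset in $\Pi$ precedes $J$ moves as in $\Pi$.
\end{lemma}

\begin{proof}
All resets in $J$ are recent. Call an airplane \emph{waiting} if its first recent reset comes after $J$, \emph{done} if its last reset comes before $J$, and \emph{free} otherwise. A free airplane has recent resets both before and after $J$, and only free airplanes are reset in $J$.

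View the operations as the vertices of a digraph whose arcs are the pieces of track between them. An arc incident to $J$ is \emph{free} if it carries a free airplane in $\Pi$. Let $Y$ be the set of operations in $J$ that can be reached along free arcs from a reset in $J$. Let $Z$ be the set of operations in $J$ from which a reset in $J$ can be reached along free arcs. Both sets contain the resets in $J$.

Reversing the decision at a swap exchanges the futures of the two airplanes involved. Suppose that the swap is in $J$ and that both airplanes are free. Then the reversal changes neither the state, nor the first recent resets, nor the set of free arcs. It also preserves validity, since the only new pairs of consecutive resets are pairs of recent resets. Hence, given a path of free arcs within $J$, we may assume that a single airplane follows it.

No waiting airplane visits $Z$. Otherwise, it meets at some swap a free airplane that we may assume to be reset later in $J$. Reverse the decision at this swap. The first recent reset of the waiting airplane becomes earlier, and that of the other airplane is unchanged. The play remains valid. Its state is unchanged, since both futures contain a reset after $J$. This contradicts the choice of $\Pi$.

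No done airplane visits $Y$. Otherwise, it meets at some swap a free airplane that we may assume to have been reset earlier in $J$. Reverse the decision at this swap. The play remains valid, since both airplanes already have a recent reset. One entry of the state moves from before $J$ into $J$, and the others are unchanged. This contradicts maximality.

Only free airplanes thus visit $W\coloneqq Y\cap Z$. If one of them visits two operations of $W$, all operations it visits in between lie in both $Y$ and $Z$. Hence, in $\Pi$, an airplane that leaves $W$ never returns to it.

Let $\Pi^*$ be a play on $J$ that resets $\rho(J)$ distinct airplanes. Define $\Pi'$ by following $\Pi^*$ at the swaps in $W$ and $\Pi$ at the other swaps in $J$. The done airplanes avoid $W$, so they move as in $\Pi$. In $\Pi'$, an airplane that leaves $W$ then follows a trajectory of $\Pi$, so no airplane enters $W$ twice.

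For each airplane reset by $\Pi^*$, consider the last arc by which it enters $W$ on the way to its first reset in $J$. These $\rho(J)$ arcs are distinct. In $\Pi'$, they therefore carry distinct airplanes, and each of these follows $\Pi^*$ inside $W$ until it is reset.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:states}]
For $y\leq p+1$, define
\[
G(y)\coloneqq\bigl\{x\in[1,y-1]\colon\rho([x,y-1])>\rho([x+1,y-1])\bigr\}\,,
\]
with $\rho(\varnothing)=0$. This set has at most $n$ elements and depends only on the instance and on $y$.

Consider a maximal state and the play $\Pi$ chosen for it. Suppose that some entry of the state is less than $y$. Let $t$ be the largest such entry and $b$ the largest breakpoint less than $y$, so that $t\leq b$. Follow $\Pi$ on $[t,b]$, and then the play of Lemma~\ref{lem:exchange} on $J=[b+1,y-1]$. The airplane reset at $t$ is not reset in $J$. Hence $\rho([t,y-1])>\rho([b+1,y-1])$, and $G(y)$ has an element in $[t,b]$.

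Start from $y_0=p+1$. As long as the state has an entry less than $y_i$, choose $y_{i+1}\in G(y_i)$ in this way. Each interval $[y_{i+1},y_i-1]$ contains a breakpoint, so there are at most $2n$ steps. No entry of the state lies strictly between $y_{i+1}$ and $y_i$, so every entry is one of $y_1,y_2,\ldots$

There are at most $\sum_{s=1}^{2n}n^s\leq2n^{2n}$ sequences of at most $2n$ steps with $y_{i+1}\in G(y_i)$. Each of them accounts for at most $(2n)^n$ states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}, upper bound]
The places of a night $\nu$ correspond to its $n$ arcs. Let $p$ be the last operation up to the end of this night. A routing up to this night that respects the maintenance constraint is a valid play on $[1,p]$. The counter of an airplane is $\nu+1$ minus the date of its last reset. A valid play with a larger state also respects the constraint, and has no larger counter. Every minimal counter vector thus comes from a maximal state, and $F(n)\leq2(2n^3)^n$.
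\end{proof}

\subsection{The algorithm: proof of Theorem~\ref{thm:upper}}

Discarding dominated states by pairwise comparison would square their number. We use instead the divide-and-conquer method of Kung, Luccio, and Preparata~\cite{KLP}, with the binomial form of its analysis~\cite{Monier}. We include the short proof because the dimension is not fixed.

\begin{lemma}\label{lem:maxima}
The maximal elements of a set of at most $2^r$ vectors in $[1,K]^n$ can be found in time $2^r\binom{r+n}{n}(r+n+\log K)^{O(1)}$.
\end{lemma}

\begin{proof}
For each coordinate, order the vectors by this coordinate, breaking ties lexicographically. A vector is dominated by another exactly when it precedes it in all $n$ orders. We solve a more general task. Given a set of at most $2^r$ vectors, each being a candidate, a witness, or both, mark the candidates that precede some witness in each of the first $j$ orders.

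The task is immediate if $j=0$ or $r=0$. Otherwise, split the set at the median of the $j$th order and recurse on both halves. Then recurse, with $j-1$ orders, on the candidates of the lower half and the witnesses of the upper half. Up to the polynomial factor, the cost satisfies $C(r,j)\leq2C(r-1,j)+C(r,j-1)+2^r$. By induction, $C(r,j)\leq2^r\bigl(2\binom{r+j}{j}-1\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We compute the maximal states for $p=n,\ldots,K$. There is a single state for $p=n$. A valid play on $[1,p+1]$ restricts to a valid play on $[1,p]$. Replacing this restriction by a valid play with a larger state preserves validity and does not decrease the final state. The maximal states for $p+1$ are therefore obtained by applying operation $p+1$ to the maximal states for $p$, in both ways if it is a swap, and discarding the invalid or dominated results.

By Proposition~\ref{prop:states}, each step handles at most $2^r$ vectors, with $r=3n\log n+O(n)$. Since $\binom{r+n}{n}\leq\bigl(e(r+n)/n\bigr)^n=O(\log n)^n$, Lemma~\ref{lem:maxima} bounds the total time by
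\[
2^{O(n)}(n^3\log n)^n\,|I|^{O(1)}=n^{(3+o(1))n}\,|I|^{O(1)}\,.
\]
The instance is feasible if and only if a state remains for $p=K$. A routing is then recovered by storing one predecessor for each state.
\end{proof}

\end{document}
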